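# Reentrant spin-glass phases on periodic lattices below the Nishimori line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, in finite dimension, cooling at fixed disorder can turn an Ising ferromagnet with iid $\pm J$ pair couplings into a spin glass. Fix a compact interval $I\subset(0,\frac12)$ of concentrations of negative bonds, and a number $\beta_1$ larger than all their Nishimori inverse temperatures. For every $d\ge2$ we construct a $\mathbb Z^d$-periodic graph that, for each concentration in $I$, is ferromagnetic at the Nishimori temperature and a spin glass at every $\beta\ge\beta_1$. In the cold phase, with periodic boundary conditions, all disorder-averaged two-point functions decay, while the overlap converges to $\pm q$ with $q>0$. This example is of Mattis type, since it has a hidden three-spin order. For $d\ge5$ a second graph has the same two phases, and its cold phase has no averaged long-range order in any local observable that is odd under the spin flip. Its periodic metastate is spread over a continuum of pairs of pure states, and each large torus selects one pair. The graphs depend on $I$ and $\beta_1$, are not planar, and have large degree. Nothing is claimed about $\mathbb Z^d$ itself or about symmetric disorder.

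## 1 Introduction

### 1.1 The question

Give the edges of a graph independent couplings $J_e\in\{\pm1\}$ with $\mathbb P(J_e=-1)=p<\frac12$, and give a spin configuration the weight $\exp(\beta\sum_{e=uv}J_e\sigma_u\sigma_v)$. The Nishimori inverse temperature is $\beta_N(p)=\frac12\log\frac{1-p}p$.

Pei [16] recently proved, in two settings, that ferromagnetic order at $\beta_N$ can be lost on cooling. In the fully connected multi-spin models the ferromagnet gives way to a spin glass. On his decorated square lattice it gives way to a paramagnet. That outcome is built into the method, which excludes magnetization by proving that the Gibbs state is unique.

Can the cold phase of a periodic lattice be a spin glass instead? One would have to show that the spins stay frozen, although their disorder-averaged correlations decay on every sublattice.

### 1.2 Main results

A *periodic lattice* is a connected, locally finite graph on which $\mathbb Z^d$ acts freely by automorphisms, with finitely many orbits. On its quotient torus of side $L$, let $M_L$ be the average of all spins and $Q_L$ the overlap of two replicas. We speak of a *spin glass* when $\mathbb E\langle\sigma_u\sigma_v\rangle$ decays with the distance between $u$ and $v$, $\mathbb E\langle M_L^2\rangle\to0$, and $Q_L$ converges in law to $\pm q$ with $q>0$.

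Throughout, $I\subset(0,\frac12)$ is a compact interval and $\beta_1>\max_{p\in I}\beta_N(p)$.

**Theorem 1.1** (A reentrant spin glass; informal version of Theorem 2.2(a)–(c)). *For every $d\ge2$ there is a periodic lattice that, for every $p\in I$, is ferromagnetic at $\beta_N(p)$ and a spin glass at every $\beta\ge\beta_1$.*

At high temperature the Gibbs state is unique, because the degree is bounded. Cooling therefore passes through a paramagnet, a ferromagnet and a spin glass. The concentration may be arbitrarily close to $\frac12$, and for a short interval $I$ the spin glass may be placed arbitrarily close to the Nishimori line.

The lattice that covers all $d\ge2$ has a hidden order parameter, a product of three spins (Remark 5.1). In higher dimension hidden order of this kind can be removed.

**Theorem 1.2** (No hidden order, and chaotic pairs; informal version of Theorem 2.2(d),(e)). *For $d\ge5$ the lattice in Theorem 1.1 can be chosen so that the following also hold for $p\in I$ and $\beta\ge\beta_1$.*

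- *No local function of spins and couplings that is odd in the spins has disorder-averaged long-range order.*
- *Almost surely there are uncountably many pure states.*
- *The torus Gibbs measure converges in law to the symmetric mixture of one flip-related pair of pure states. Given the couplings, the law of that pair has no atoms.*
- *For almost every realization of the couplings, the torus Gibbs measures do not converge.*

### 1.3 Relation to earlier work

**Reentrance.** The closest result is [16, Theorem 1.3]. Its lattice is planar and of degree four, which ours are not. It treats one value of $p$, and its cold phase is paramagnetic. We borrow two ideas from its gadget: long paths become strong bonds of random sign on cooling, and a frustrated cycle keeps a bounded coupling. We are not aware of an earlier proof of ferromagnet-to-spin-glass reentrance for iid couplings on a periodic lattice. Spin-glass order on Migdal–Kadanoff lattices, which are not periodic, is proved in [17].

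**Many states.** The first lattice is an analogue, with iid couplings, of the Mattis model [13]. Metastates come from Aizenman and Wehr [1] and from Newman and Stein [14], who proposed the chaotic-pairs picture. That picture occurs in a mean-field Hopfield model [3]. White and Fisher [19] argued, by an Imry–Ma estimate, that a stack of randomly coupled ferromagnetic slabs has infinitely many states. They noted that the stack is not a spin glass, because its couplings and averaged correlations have long-range order. Our second lattice also rests on layers that can be reversed separately. It has them in all directions, as in the plaquette Ising model [18], and it has iid pair couplings.

**Methods.** The four-spin gadget is the parity gadget of Cai, Fürer and Immerman [4]. On the second lattice we use the joint transformation of spins and disorder of Ding and Zhuang [6], with a coarse-graining in the spirit of Fisher, Fröhlich and Spencer [7]. The extension of that method in [5] assumes finitely many ground states. We have infinitely many, and flat domain walls are free, so we need a different coarse-graining (Lemma 3.4).

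### 1.4 How the proofs go

**The obstruction.** Biased couplings have no sign symmetry, so nothing obvious forces an averaged magnetization to vanish on a whole range of parameters.

**The idea.** We obtain the missing symmetry from graph automorphisms. Below the Nishimori line some gadget is antiferromagnetic on average. We use it to lock vertices into oppositely oriented twins, so that exchanging two twins reverses a spin. The pairs interact through four-spin checks that are invariant under any even number of exchanges.

On the first lattice, every vertex is fixed by an automorphism that exchanges the two pure states. On the second, an automorphism reverses any coordinate half-space. The disorder then selects a pattern of reversed layers. This pattern carries only $O(L)$ bits, so it is asymptotically independent of any finite set of couplings.

### 1.5 Organization

Section 2 defines the lattices and states the theorem. Section 3 proves a contour estimate, Section 4 identifies the infinite-volume limit, and Section 5 deduces the theorem. Appendix A contains three deferred proofs. No step is computer-assisted.

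## 2 The lattices and the result

Write $\vartheta=1-2p$, $\theta=\tanh\beta$ and $\chi_\ell=\operatorname{artanh}\theta^\ell$. Unless stated otherwise, $p\in I$, $\beta\ge\beta_1$, and constants $c,C$ depend only on $d,I,\beta_1$.

### 2.1 Gadgets

Summing out the interior of a finite graph with two poles $u,v$ leaves a weight proportional to $e^{K\sigma_u\sigma_v}$. The effective coupling $K$ adds in parallel, and $\tanh K$ multiplies in series. In series $e^{-2K}$ is therefore subadditive, which gives
$$\beta-\tfrac12\log\ell\le\chi_\ell\le\beta.\tag{1}$$

**Lemma 2.1** (A negative gadget). *There is a two-terminal graph $H$, with an involutive automorphism exchanging its poles, such that $\mathbb EK_H\le-\beta$ for all $p\in I$ and $\beta\ge\beta_1$.*

The proof is in Appendix A.1.

Fix integers $n,k,r$. Start from a set of *labels*, and give each label $\alpha$ two *twin* vertices $\alpha^+,\alpha^-$. We join twins by three kinds of gadgets, with disjoint interiors.

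- A *lock* is $r$ parallel copies of $H$ between $\alpha^+$ and $\alpha^-$. Every label has one.
- A *pin* on $\{\alpha,\alpha'\}$ joins each twin of $\alpha$ to each twin of $\alpha'$ by $k$ paths of two edges.
- A *check* on $\{\alpha_1,\dots,\alpha_4\}$ has, for each $\epsilon\in\{\pm\}^4$ with $\prod_i\epsilon_i=-1$, exactly $n$ *stars*. These are new vertices adjacent to $\alpha_1^{\epsilon_1},\dots,\alpha_4^{\epsilon_4}$. In addition, any two twins with different labels in the check are joined by a *pentagon*, a path of two edges in parallel with a path of three.

Let $g$ assign signs to the labels, with product $+1$ on every check. Then $\alpha^\epsilon\mapsto\alpha^{g_\alpha\epsilon}$ extends to an automorphism of the graph. It permutes stars and paths accordingly, and acts on a lock by the involution of $H$ when $g_\alpha=-1$. These automorphisms form a group.

### 2.2 The two lattices

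**The bond lattice** ($d\ge2$). Each $x\in\mathbb Z^d$ has labels $a_x,b_x,c_x$, with pins on $\{a_x,b_x\}$ and $\{a_x,c_x\}$. Each bond $f=\{x,y\}$, $y=x+e_i$, has a label $m_f$ and the two checks
$$\{a_x,b_x,a_y,m_f\},\qquad\{m_f,c_x,b_y,c_y\}.$$
The *cells* of this lattice are the bonds of $\mathbb Z^d$.

**The plaquette lattice** ($d\ge5$). The labels are the sites of $\mathbb Z^d$, each plaquette carries a check, and there are no pins. The *cells* are the plaquettes.

For a sign function $g$ on the sites, let $\partial g$ be the set of cells on which the product of $g$ is $-1$. A *pattern* is a sign function $s$ with $\partial s=\emptyset$. The patterns form a compact group $\mathcal S$. On the bond lattice they are the two constants. On the plaquette lattice they are the products $s_x=\prod_is_i(x_i)$, since $\partial s=\emptyset$ says that $s_xs_{x+e_i}$ depends only on $x_i$. Taking all $s_i(j)$ independent and fair gives Haar measure.

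Let $\mu_{L,J}$, with expectation $\langle\cdot\rangle$, be the Gibbs measure on the quotient by $L\mathbb Z^d$. Its couplings are copied from a fundamental domain centred at the origin. Convergence of measures is local.

**Theorem 2.2.** *For either lattice, $n,k,r$ can be chosen so that the following hold for every $p\in I$.*

*(a) Ferromagnetic order. At $\beta=\beta_N(p)$, $\liminf_L\mathbb E\langle M_L^2\rangle>0$.*

*For each fixed $\beta\ge\beta_1$:*

*(b) No magnetic order. The limit $\lim_L\mathbb E\langle\sigma_u\sigma_v\rangle$ exists and tends to $0$ as the distance between the vertices $u,v$ grows. Moreover $\mathbb E\langle M_L^2\rangle\to0$.*

*(c) Spin-glass order. The law of $Q_L$ under $\mathbb E\langle\cdot\rangle$ converges to $\frac12(\delta_q+\delta_{-q})$ for some $q>0$.*

*(d) The metastate. Let $s$ be Haar-distributed on $\mathcal S$ and independent of $J$. There is a measurable family $\mu_J^s$ such that, almost surely, $\mu_J^s$ is an extremal Gibbs measure, $\mu_J^{-s}$ is its spin flip, and $(J,\mu_J^s)$ determines $s$. The pair $(J,\mu_{L,J})$ converges in law to $\bigl(J,\frac12(\mu_J^s+\mu_J^{-s})\bigr)$.*

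*(e) No hidden order, and size dependence. On the plaquette lattice, let $O,O'$ be local functions of $(J,\sigma)$ with $O$ odd in $\sigma$, and let $O'_y$ be the translate of $O'$ by $y$. Then*
$$\lim_{|y|\to\infty}\lim_{L\to\infty}\mathbb E\langle O\,O'_y\rangle=0.$$
*On this lattice, almost surely $\mu_{L,J}$ does not converge as $L\to\infty$.*

## 3 Contours

We work on the torus $(\mathbb Z/L\mathbb Z)^d$ with $L$ large. Write $\mathbf P$ for the joint law of couplings and spins.

### 3.1 The effective model

Let $X_x$ be the spins of the twins at the site $x$: six on the bond lattice, two on the plaquette lattice. Summing out all other spins leaves the weight
$$\exp\Bigl(\sum_xU_x(X_x)+\sum_fV_f(X)\Bigr),$$
where $V_f$ involves only the corners of the cell $f$. These potentials are even under the spin flip, and they depend on disjoint sets of couplings.

A label is *split* if its twins have opposite spins. Its *value* is then $\sigma_{\alpha^+}$. We call $X_x$ split if all labels at $x$ are split, and write $\tau(X_x)$ for the product of their values.

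**Lemma 3.1** (Local estimates). *There are constants $c_0\in(0,1]$ and $C_0$ with the following property. For every $\varepsilon_0>0$ and all large $n$, one can choose $k$, $r$ and reference states $X_x^*$, and classify sites and cells as good or bad, so that:*

*(i) always $\max V_f-\min V_f\le200\beta n$ and $U_x(X_x^*)\ge\max U_x-C_0\beta n$;*

*(ii) at a good site, $X_x^*$ is split, $\tau(X_x^*)=1$, and $U_x(X_x^*)\ge U_x(X)+500d^2\beta n$ for all $X\ne\pm X_x^*$;*

*(iii) if $f$ and its corners are good, $f\notin\partial g$ and $f\in\partial g'$, then $V_f(gX^*)\ge V_f(g'X^*)+c_0\beta n$.*

*The integers $k,r$ do not depend on $p$ or $\beta$. Reference states and classes are determined, by a translation-invariant rule, from the couplings of the site or cell itself. Each site or cell is bad with probability at most $\varepsilon_0$. On the plaquette lattice, $r=500d^2n$ and $X_x^*=(+,-)$ always.*

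The proof is in Appendix A.2.

### 3.2 Removing contours

Call $x$ *excited* if $X_x\ne\pm X_x^*$. Put $\eta_x=-1$ if $X_x=-X_x^*$, and $\eta_x=1$ otherwise. A cell is *defective* if it lies in $\partial\eta$ or has an excited corner.

An *animal* is an $\ell^\infty$-connected set of sites. At most $C^m$ animals of $m$ sites contain a given site. A *contour* is an $\ell^\infty$-component of the set of corners of defective cells. A contour $\gamma$ is *small* if $|\gamma|<L/4$. Its *hull* is then the smallest box containing it, which has diameter less than $|\gamma|$.

**Lemma 3.2.** *For a small contour $\gamma$, the set $D$ of cells of $\partial\eta$ contained in $\gamma$ equals $\partial g_\gamma$ for some $g_\gamma$ that is $+1$ outside the hull.*

*Proof.* Lift $D$ to $\mathbb Z^d$. On each unit cube, $D$ is either empty or equal to $\partial\eta$.

On the bond lattice, $D$ therefore meets every plaquette in an even number of bonds. So $D=\partial g$ for some $g$, and $g$ is constant on the connected complement of the hull.

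On the plaquette lattice, work in $\mathbb F_2[T_1^{\pm1},\dots,T_d^{\pm1}]$ and put $\Delta_i=1+T_i$. Encode the plaquettes of $D$ in directions $i,j$ by the sum $D_{ij}$ of the monomials of their top corners. If $g=-1$ exactly on a finite set with polynomial $A$, then $\partial g$ is encoded by $(\Delta_i\Delta_jA)_{ij}$.

For distinct $i,j,l$ we have $\Delta_lD_{ij}=\Delta_iD_{jl}$, because each coefficient involves a single unit cube. The $\Delta_i$ are non-associate primes in a unique factorization domain. Hence $D_{ij}=\Delta_i\Delta_jA_{ij}$ with $A_{ij}=A_{jl}$, so all the $A_{ij}$ equal one polynomial $A$.

Among the points of $A$ with extremal $i$th coordinate, take one with extremal $j$th coordinate. It is the only corner in $A$ of some plaquette, so it lies in $\gamma$. Thus $A$ lies in the hull. ∎

Call a union of contours *removable* if the cells of $\partial\eta$ in it form a set $\partial g$. By the lemma, every union of small contours is removable. So is the union of all contours that are not small, with $g=\eta\prod_{\gamma\text{ small}}g_\gamma$. If all contours are small, then $s=\eta\prod_\gamma g_\gamma$ is a pattern, and
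$$X_x=s_xX_x^*\quad\text{outside the hulls.}\tag{2}$$

For $\rho>0$, let $E_{o,m}$ be the event that some animal of $m$ sites contains the site $o$ and a removable union of contours with at least $\rho m$ sites.

**Proposition 3.3** (Contour estimate). *Given $\rho,\varepsilon>0$, one can choose $\varepsilon_0\le\frac1{20}$ and $n,k,r$ in Lemma 3.1 so that $\mathbf P(E_{o,m})\le\varepsilon e^{-m^{1/6}}$ for all $o$, $m$, $L$, $p\in I$ and $\beta\ge\beta_1$.*

On the plaquette lattice, reversing the spins in a region changes the weight along its whole boundary, while the contour may occupy only its edges. We therefore exchange twins instead, and move the couplings with them.

Let $g$ be any sign function. For a plaquette $f$, let $g^f$ be the restriction of $g$ to $f$, with the sign at the lowest corner reversed if $f\in\partial g$. Then $g\mapsto g^f$ is a homomorphism, and $g^f$ has product $+1$. Define $J^g$ by applying the automorphism $g^f$ to the couplings of each check $f$, and the involution to each lock with $g_x=-1$.

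This is a measure-preserving group action. For a pattern $s$ it is induced by a graph automorphism. Hence the partition function satisfies $Z(J^{gs})=Z(J^g)$.

**Lemma 3.4** (Cost of moving the couplings). *On the plaquette lattice, let $t\ge1$. With probability at least $1-e^{-t^2m^{1/6}}$,*
$$\log Z(J^g)-\log Z(J)\le Ct\beta\sqrt n\,m$$
*for every $g$ such that the cells of $\partial g$ lie in an animal of $m$ sites containing $o$.*

The proof is in Appendix A.3. It is the reason for the condition $d\ge5$.

*Proof of Proposition 3.3.* Suppose that $E_{o,m}$ occurs with the union $\gamma$. Record the set $F$ of defective cells in $\gamma$, the subset $F\cap\partial\eta$, and the set $Y$ of excited sites in $\gamma$. There are at most $C^m$ possible records, and $|F|\ge\rho m/4$. For each record fix $g$ with $\partial g=F\cap\partial\eta$.

*The map.* Put $X'_x=g_xX_x^*$ for $x\in Y$. At the other sites with $g_x=-1$, reverse $X_x$ on the bond lattice and exchange the twins on the plaquette lattice. Leave the remaining sites unchanged. Put $J'=J$ on the bond lattice and $J'=J^g$ on the plaquette lattice. For a given record, the map $(J,X)\mapsto(J',X')$ is at most $64^m$-to-one.

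*The gain.* A cell outside $F$ has no corner in $Y$ and is not in $\partial g$, so its potential is unchanged. The same holds for $U_x$ with $x\notin Y$. The new potential of a cell $f\in F$ equals $V_f(hX^*)$, computed with the old couplings, for some $h$ with $f\notin\partial h$.

Suppose that $f\in F$ and its corners are good. If $f$ has no excited corner, it gains $c_0\beta n$ by (iii). Otherwise it loses at most $200\beta n$ by (i). In that case it can be assigned $250\beta n$ of the gain (ii) at an excited corner, since a site lies in at most $2d^2$ cells.

If the animal contains at most $\delta'm$ bad sites and cells, the log-weight thus increases by at least
$$\beta n\,(c_0\rho/4-C\delta')\,m\ge c_0\rho\beta nm/5,$$
for a small $\delta'$ independent of $n$. Some animal violates this condition with probability at most $C^m\varepsilon_0^{\delta'm}$.

*Summation.* For large $n$, Lemma 3.4 with $t=n^{1/4}$ gives $Z(J')\le Z(J)e^{c_0\rho\beta nm/10}$ for all records, outside an event of probability $e^{-\sqrt n\,m^{1/6}}$. Off the two exceptional events,
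$$\mathbf P(J,X)\le e^{-c_0\rho\beta nm/10}\,\mathbf P(J',X').$$
Summing over $(J,X)$ and over records gives
$$\mathbf P(E_{o,m})\le C^m\varepsilon_0^{\delta'm}+e^{-\sqrt n\,m^{1/6}}+C^me^{-c_0\rho\beta_1nm/10}.$$
Choose $\varepsilon_0$ small, and then $n$ large. ∎

### 3.3 The pattern of a configuration

We now fix
$$\pi_0=\min_{p\in I}\frac{1-\vartheta^5}2,\qquad\delta=\frac{\pi_0}{200},\qquad\rho=\frac\delta3,$$
and $\varepsilon$ with $\varepsilon\sum_me^{-m^{1/6}}\le\frac1{20}$. The integers $n,k,r$ are taken from Proposition 3.3, and $n$ may be taken as large as we wish.

A *line* is parallel to a coordinate axis. Call $X$ *regular* if all contours are small and every line has at most $\delta L$ sites in hulls.

**Corollary 3.5.** *A given site lies in the hull of a contour of at least $j$ sites with probability at most $\varepsilon\sum_{m\ge j}e^{-m^{1/6}}$. The probability that $X$ is not regular decays faster than every power of $L$.*

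*Proof.* A contour $\gamma$ whose hull contains $o$ lies with $o$ in an animal of at most $2|\gamma|$ sites.

The union $\gamma$ of the contours that are not small has at most $4|\gamma|/L$ components. If it is nonempty, it lies with $o$ in an animal of $m\in[L/4,5|\gamma|]$ sites.

If hulls cover more than $\delta L$ sites of a line, the union $\gamma$ of the contours concerned has $|\gamma|\ge\delta L$. It lies with the line in an animal of $m\in[L,L+2|\gamma|]$ sites.

In each case an event $E_{o,m}$ occurs, and a union bound concludes. ∎

Two different patterns differ on at least half of some line. This is clear if their product is constant. Otherwise the product takes opposite values along two adjacent parallel lines.

Hence at most one pattern $s$ satisfies $X_x=s_xX_x^*$ on more than three quarters of every line. When it exists we call it $s(X)$. For regular $X$ it is the pattern in (2), and for large $L$ it is unaffected by changing a bounded number of spins.

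## 4 The infinite-volume limit

We use two standard facts.

- Two Gibbs measures of a Markov specification, with finitely many spin values on a locally finite graph, coincide if independent samples almost surely have no infinite path of disagreement [2].
- A Gibbs measure $\mu$ is extremal if and only if it is tail trivial. In that case $\mu(OO')-\mu(O)\mu(O')\to0$ for local $O$, uniformly over $|O'|\le1$ supported far away [8, Chapter 7].

### 4.1 One replica

**Proposition 4.1.** *Under $\mathbf P$, the triple $(J,s(X),\sigma)$ converges locally in law. In the limit, $s$ is Haar-distributed and independent of $J$. The conditional law $\mu_J^s$ of $\sigma$ is almost surely an extremal Gibbs measure, and $s$ is almost surely a function of $(J,\sigma)$.*

*Proof.* Consider any subsequential limit.

*The law of the pattern.* On the torus $s(X)$ is uniform, given that it exists. This follows from the spin flip on the bond lattice, and from the automorphisms on the plaquette lattice.

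The variable $s(X)$ takes at most $2^{dL}+1$ values, so its mutual information with $J$ is $O(L)$. A fixed finite set of edges has a family of disjoint translates of size proportional to $L^d$. Mutual information is superadditive over independent variables. By translation invariance, the couplings in the set therefore have mutual information $O(L^{1-d})$ with $s(X)$. Pinsker's inequality gives independence in the limit.

*Properties that pass to the limit.* Resampling finitely many spins from their conditional law preserves $\mathbf P$, and it preserves $s(X)$ with probability tending to one. So the conditional law of $\sigma$ given $(J,s)$ is Gibbs.

For $m<L/4$ the event $E_{o,m}$ is local, since all contours in the animal are small. Proposition 3.3 thus holds in the limit for unions of finite contours. By (2) and Corollary 3.5, almost surely every site with $X_x\ne s_xX_x^*$ lies in the hull of a finite contour.

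*Uniqueness and extremality.* Take two subsequential limits, possibly equal, and sample $X,X'$ from them independently given $(J,s)$. Suppose that $o$ starts an infinite $\ell^\infty$-path on which $X\ne X'$. This path is covered by hulls of finite contours of $X$ or $X'$.

There are then chains of distinct contours $\gamma_1,\dots,\gamma_j$, of arbitrarily large total size $S$, such that the first hull contains $o$ and consecutive hulls meet or are adjacent. Joining consecutive contours by shortest paths gives an animal of at most $4S$ sites containing $o$. The contours that belong to one of the two configurations have total size at least $S/2$. So $E_{o,m}$ occurs for infinitely many $m$ in $X$ or in $X'$, which has probability zero.

The variables $X_x$ are Markov for $\ell^\infty$-adjacency, and their law determines the Gibbs measure. The two conditional laws therefore coincide. Conditioning one of them on a tail event of positive probability gives an absolutely continuous Gibbs measure, to which the same argument applies. Thus $\mu_J^s$ is tail trivial.

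*Recovering the pattern.* Apply the line estimate from the proof of Corollary 3.5 to growing centred segments, and use the Borel–Cantelli lemma. Almost surely, the sites with $X_x\ne s_xX_x^*$ have upper density at most $\delta$ on every line. At most one pattern has this property. ∎

The limit inherits translation invariance and the symmetry $(s,\sigma)\mapsto(-s,-\sigma)$. Hence $\mu_J^s$ is translation covariant, and $\mu_J^{-s}$ is its spin flip. By Corollary 3.5, in the limit
$$\mathbf P(X_o=s_oX_o^*)\ge\tfrac{19}{20}.\tag{3}$$

### 4.2 The disorder selects one pair

**Proposition 4.2.** *With probability $1-O(1/L)$, two replicas $X,X'$ satisfy $s(X')=\pm s(X)$.*

*Proof.* Only the plaquette lattice needs an argument, which is a fluctuation bound in the spirit of [1]. Constants may depend on $p$ and $\beta$ here.

Fix a *layer*, the set of the $N=L^{d-1}$ bonds $b=\{x,x+e_i\}$ with given $i$ and $x_i$. Let $t(X)$ be the common value of $s_xs_{x+e_i}$ on the layer, with $t=0$ if $s(X)$ does not exist. For $b=\{x,y\}$ put $\zeta_b=\sigma_{x^+}\sigma_{y^+}$, and fix one pentagon joining $x^+$ to $y^+$.

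Let $B$ be the set of bonds whose pentagon is frustrated. Then $|B|\ge\pi_0N/2$ except with exponentially small probability. Condition on $B$ and on all couplings outside these frustrated pentagons. Their effective couplings are $\chi Y_b$, where the $Y_b$ are iid nondegenerate signs and $\chi=\chi_2-\chi_3$. By (1), $0<\chi\le\frac12\log3$.

Reversing $Y_b$ multiplies the weight of $X$ by $e^{-2\chi Y_b\zeta_b}$. Therefore
$$\langle t\rangle_{Y_b=1}-\langle t\rangle_{Y_b=-1}=\sinh(2\chi)\,w_b\bigl(\langle t\zeta_b\rangle-\langle t\rangle\langle\zeta_b\rangle\bigr),\qquad w_b=\langle e^{-2\chi Y_b\zeta_b}\rangle^{-1}\in[\tfrac13,3].$$
The conditional mean of the left side is $2\operatorname{Cov}(Y_b,\langle t\rangle)/\operatorname{Var}Y_b$. Summing over $b$ and applying Cauchy–Schwarz gives
$$\mathbb E\Bigl\langle\tfrac12(t-t')\sum_{b\in B}w_b(\zeta_b-\zeta_b')\Bigr\rangle\le C\sqrt N.\tag{4}$$

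Suppose that both replicas are regular and $|B|\ge\pi_0N/2$. Then $\zeta_b=t$ and $\zeta_b'=t'$ for all but $4\delta N$ bonds. The quantity averaged in (4) vanishes if $t=t'$. If $t\ne t'$, it is at least
$$\tfrac23\bigl(|B|-4\delta N\bigr)-24\delta N\ge\pi_0N/6.$$
The excluded events contribute $o(1)$ to (4). Hence $t\ne t'$ has probability $O(N^{-1/2})=O(L^{-2})$. There are $dL$ layers, and their values of $t$ determine the pattern up to sign. ∎

## 5 Proof of Theorem 2.2

**Part (d).** Take replicas $\sigma^1,\dots,\sigma^j$, and let $s$ be the pattern of the first. With probability tending to one, the pattern of $\sigma^l$ is $\omega_ls$ for a sign $\omega_l$. By flip symmetry, $\omega_2,\dots,\omega_j$ are asymptotically independent fair signs, independent of $J$, $s$ and the aligned replicas $\tilde\sigma^l=\omega_l\sigma^l$. Each triple $(J,s,\tilde\sigma^l)$ has the limit found in Proposition 4.1.

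In a joint subsequential limit, the law of $\tilde\sigma^l$ given $(J,s)$ and the other aligned replicas is Gibbs, by resampling as before. Its average over the other replicas is the extremal measure $\mu_J^s$, so it equals $\mu_J^s$ almost surely. The aligned replicas are thus conditionally independent samples from $\mu_J^s$.

Since $s$ and $-s$ have the same law, the replicas themselves converge, jointly with $J$, to independent samples from $\frac12(\mu_J^s+\mu_J^{-s})$. As $j$ is arbitrary, all mixed moments of $(J,\mu_{L,J})$ converge. Together with Proposition 4.1, this proves (d).

**Part (c).** Let $R_y$ be the overlap of two aligned replicas on the fundamental domain at $y\in\mathbb Z^d$. In the limit, its conditional mean $\bar R_y$ given $(J,s)$ is the average of $\mu_J^s(\sigma_u)^2$ over that domain. Put $q=\mathbb E\bar R_0$. By (3), $\mathbb E|\mu_J^s(\sigma_u)|\ge\frac9{10}$ for a twin $u$ at the origin, so $q>0$.

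By extremality, $\mathbb ER_0R_y-\mathbb E\bar R_0\bar R_y\to0$. Also $\operatorname{Cov}(\bar R_0,\bar R_y)\to0$ as $\min_i|y_i|\to\infty$, by local approximation in $L^2$. Indeed, on the bond lattice $\bar R_y$ depends only on $J$. On the plaquette lattice, the restrictions of $(J,s)$ to two boxes with disjoint coordinate projections are independent.

So the average of $R_y$ over a growing box tends to $q$ in $L^2$. On the torus, the aligned overlap is the average of the translates of such a box average. By convexity it also tends to $q$ in $L^2$. Multiplying by the fair sign $\omega_2$ proves (c).

**Part (e).** By extremality it suffices to show that $\mathbb E[\mu_J^s(O)\mu_J^s(O_y')]\to0$. The first factor is odd in $s$. Approximate $\mu_J^s(O)$ and $\mu_J^s(O')$ in $L^2$ by local functions of $(J,s)$, keeping the first one odd.

For large $y$, a coordinate hyperplane separates the two supports. Reversing $s$ on the side of the first support preserves the law of $(J,s)$ and changes the sign of the product. The product of the approximations therefore has mean zero.

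Suppose next that $\mu_{L,J}\to\nu_J$ on a set of couplings of positive probability. The law of $J$ is fixed, so the convergence in (d) extends to bounded test functions that are measurable in $J$ and continuous in the measure. Testing with the distance to $\nu_J$ gives $\frac12(\mu_J^s+\mu_J^{-s})=\nu_J$ on that set, for almost every $s$. This is impossible, because the mixture determines $\pm s$ and Haar measure has no atoms.

**Part (b).** On the plaquette lattice, the decay of correlations is a case of (e).

On the bond lattice, fix any vertex $u$. Choose signs $h$ on the labels $a_x,b_x,c_x$ with product $-1$ at every site, and put $h(m_f)=h(a_x)h(b_x)h(a_y)$. Both checks of each bond then have product $+1$, so $h$ defines an automorphism.

The vertex $u$ belongs to a pin, to a check, or to the lock of a label in a check. A pin or check involves at most two of the three labels of any site. We can therefore choose $h=+1$ on all its labels, and then the automorphism fixes $u$.

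With probability tending to one, more than half of the sites are split with $\tau(X_x)=s(X)$. This follows from regularity, Lemma 3.1(ii) and the law of large numbers for the bad sites. The automorphism preserves $\mathbf P$ and reverses $\tau$ at every split site. It thus reverses $s(X)$ with probability tending to one, while fixing $\sigma_u$. In the limit,
$$\mathbb E\,\mu_J^+(\sigma_u)=\mathbb E[s\,\sigma_u]=0\qquad\text{for every vertex }u.\tag{5}$$

Now $\lim_L\mathbb E\langle\sigma_u\sigma_v\rangle=\mathbb E\mu_J^+(\sigma_u\sigma_v)$. By extremality and the mixing of $J$, this is $\mathbb E\mu_J^+(\sigma_u)\,\mathbb E\mu_J^+(\sigma_v)+o(1)$ at large distance. It tends to zero by (5).

On both lattices, convexity bounds $\mathbb E\langle M_L^2\rangle$ by the mean square magnetization of a fixed box. Let $L$ and then the box tend to infinity.

**Part (a).** We use two known results.

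- At $\beta_N(p)$, on any finite graph, $\mathbb E\langle\sigma_u\sigma_v\rangle$ is nonnegative and does not decrease when edges are added ([15, 10]; see [16, Lemma C.9]).
- On the two-dimensional torus, independent couplings with $\mathbb Ee^{-K}\le v<\frac13$ satisfy $\mathbb E\langle\sigma_x\sigma_y\rangle\ge1-36v^4/(1-9v^2)^2-o(1)$, uniformly in $x,y$. This is the Peierls bound of [9], in the form of [16, Proposition C.8].

Represent the site $x$ by the vertex $a_x^+$ on the bond lattice, and by $x^+$ on the plaquette lattice. Give each bond $\{x,x+e_i\}$ its own check containing both representatives. On the bond lattice take its first check. On the plaquette lattice take the plaquette at $x$ in directions $i$ and $i+1\bmod d$.

Keep $n$ stars of this check that are adjacent to both representatives, and delete their other two edges. At $\beta_N(p)$ the resulting effective coupling has $\mathbb Ee^{-K}=(1-\vartheta^4)^{n/2}$.

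Delete all other edges, and all bonds outside one coordinate plane. For large $n$ and $L$, the two results show that in the full lattice two representatives in that plane disagree with $\mathbf P$-probability at most $1/(4d)$. Changing one coordinate at a time, any two representatives have averaged correlation at least $\frac12$. They form a fixed fraction of the vertices, and all other averaged correlations are nonnegative. ∎

**Remark 5.1** (Hidden order on the bond lattice). Put $\hat\tau_x=\sigma_{a_x^+}\sigma_{b_x^+}\sigma_{c_x^+}$. By (3) and Lemma 3.1(ii), $\mathbb E\mu_J^+(\hat\tau_x)\ge\frac45$. The argument after (5) then shows that $\lim_L\mathbb E\langle\hat\tau_x\hat\tau_y\rangle$ does not decay. So (e) fails on the bond lattice.

## 6 Discussion

**Scope.** The bias is essential to both constructions: the mean couplings of locks and checks vanish at $p=\frac12$. The plaquette lattice also keeps a layered structure that even observables can see, since $s_xs_{x+e_i}$ is constant on hyperplanes. We have not located the transitions, and we make no claim for $\beta_N(p)<\beta<\beta_1$.

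**Open problems.**

- *Low dimension.* Can a reentrant spin glass on a periodic lattice have the decay property in Theorem 2.2(e) when $d\le4$?
- *Temperature chaos.* On the plaquette lattice, does the overlap of replicas at two different temperatures tend to zero? Proposition 4.2 does not compare the patterns selected at different temperatures. The question bears on the link between reentrance and chaos discussed in [11] and [16, Section 10].

## Appendix A Deferred proofs

### A.1 Proof of Lemma 2.1

*Strong bonds of random sign.* Choose $\lambda$ with $\max_I\vartheta<\lambda<\tanh\beta_1$. Let $W_\ell$ consist of $N=\lceil\lambda^{-2\ell}\rceil$ parallel paths of $\ell$ edges. Its effective coupling is $\chi_\ell S$, where $S$ is a sum of $N$ independent signs of mean $\vartheta^\ell$.

Since $\sqrt N\vartheta^\ell\to0$, the Berry–Esseen theorem shows that $S/\sqrt N$ tends to a standard Gaussian, uniformly in $p$. By (1) and $\chi_\ell\ge\theta^\ell$,
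$$\frac{\chi_\ell}\beta\ge\min\Bigl(\frac12,\frac{\tanh^\ell\beta_1}{\log\ell}\Bigr).$$
Hence $|K_{W_\ell}|/\beta\to\infty$ in probability, and the sign of $K_{W_\ell}$ becomes fair, uniformly in $p$ and $\beta$.

*A bridge.* Take a path $0,1,2,3,4$ with couplings $J_1,\dots,J_4$ and poles $0,4$. Add one copy of $W_\ell$ between $0$ and $2$, and one between $1$ and $3$. Suppose that their couplings have signs $\epsilon_1,\epsilon_2$ and magnitudes at least $A\beta$.

Given $\sigma_0$ and $\sigma_3$, the configuration with $\sigma_0\sigma_2=\epsilon_1$ and $\sigma_1\sigma_3=\epsilon_2$ outweighs each of the other three by a factor at least $e^{(2A-6)\beta}$. As $A\to\infty$, the coupling between $0$ and $3$ is therefore
$$\beta\,(J_1\epsilon_2+J_2\epsilon_1\epsilon_2+J_3\epsilon_1)+o(1).$$
For fair $\epsilon_1,\epsilon_2$, the three terms in parentheses are uniform signs subject to having product $J_1J_2J_3$. Their sum is $3J_1J_2J_3$ with probability $\frac14$, and $-J_1J_2J_3$ otherwise.

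The last edge turns a coupling $K$ into $J_4\psi(K)$, where $\psi(K)=\operatorname{artanh}(\theta\tanh K)$ is odd, $1$-Lipschitz and bounded by $\beta$. So the coupling of the whole bridge satisfies, uniformly in $p$ and $\beta$,
$$\frac{\mathbb EK}\beta\longrightarrow\vartheta^4\,\frac{\psi(3\beta)-3\psi(\beta)}{4\beta}\qquad(\ell\to\infty).$$

The derivative $\psi'(K)=\sinh2\beta/(\cosh2\beta+\cosh2K)$ decreases strictly on $[0,\infty)$, so this limit is negative. It is continuous in $\beta$ and tends to $-\vartheta^4/2$ as $\beta\to\infty$. Thus $\mathbb EK\le-c\beta$ for one large $\ell$. Let $H$ be sufficiently many parallel bridges, half in each orientation. ∎

### A.2 Proof of Lemma 3.1

*Checks.* A check has $32n+120$ edges. Its potential $\varphi$, obtained by summing out its interior, thus has oscillation at most $100\beta n$ for $n\ge7$.

Let its four labels be split, with values $z_i$. A star of type $\epsilon$ contributes $\log2\cosh(\beta\sum_iJ_i\epsilon_iz_i)$. The mean contribution of all stars is invariant under an even number of sign changes of $z$. So it equals a constant plus $\kappa\beta n\,z_1z_2z_3z_4$. Computing the top Fourier coefficient gives
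$$\kappa=\vartheta^4\,\frac{4\log\cosh2\beta-\log\cosh4\beta}\beta.$$
This is positive, because $\cosh^42\beta-\cosh4\beta=\sinh^42\beta$. It tends to $4\vartheta^4$ as $\beta\to\infty$. Hence $\kappa\ge c_0$ for a constant $c_0\in(0,1]$.

Call the check *good* if, on split states, $\varphi$ is within $c_0\beta n/8$ of a constant plus $\kappa\beta n\prod_iz_i$. Each star has range at most $4\beta$, and the pentagons have total oscillation $O(\beta)$. By Hoeffding's inequality, the check is good with probability tending to one as $n\to\infty$, uniformly in $p$ and $\beta$.

*Locks.* Call a lock *good* if its coupling is at most $-r\beta/2$. It then favours the split states by at least $r\beta$. By Lemma 2.1 and Hoeffding's inequality, this has probability tending to one as $r\to\infty$, again uniformly.

*The plaquette lattice.* Take $r=500d^2n$ and $X_x^*=(+,-)$. A site is good when its lock is, and a cell when its check is. Then (i)–(iii) hold with $C_0=1000d^2|E(H)|$.

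*The bond lattice.* On split states a pin contributes $\chi_2Szz'$ plus a constant. Here $S$ is a sum of $4k$ independent signs, with total mean zero and variance $4k(1-\vartheta^4)$. Also $\chi_2\ge c\beta$. Given $n$, the Berry–Esseen theorem lets us choose $k$ so that $2\chi_2|S|\ge500d^2\beta n$ with probability as close to one as we wish.

Call a site good if this holds for both its pins and its three locks are good. Among split states, the two pins then select one flip-related pair, with the gap required in (ii). Choose $r$ much larger than $k+n$, so that the same gap holds for states that are not split.

Let $X_x^*$ maximize $U_x$, with $\tau(X_x^*)=1$ at good sites and any fixed rule at bad sites. This gives (ii). It also gives (i), since $V_f$ depends on $X$ only through two checks.

Call a cell $f=\{x,y\}$ good if its two checks and the lock of $m_f$ are good. The potential $V_f$ is within $\log4$ of a maximum over the four states of $m_f$, and this maximum is attained at a split state.

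Let $X_x,X_y$ be split. If $\tau(X_x)\tau(X_y)=1$, some value of $m_f$ gives both checks product $+1$. Otherwise exactly one check has product $-1$, for either value. The difference between these two cases is at least $\frac32c_0\beta n-\log4$, which gives (iii) for large $n$. ∎

### A.3 Proof of Lemma 3.4

Put $\Phi(g)=\log Z(J^g)$. This depends on $g$ only modulo patterns. Let $\operatorname{dist}(g,g')$ be the least Hamming distance between $g$ and $g's$ over all patterns $s$.

*Increments.* The difference $\Phi(g)-\Phi(g')$ has the law of $\Phi(h)-\Phi(1)$, for an $h$ with $\operatorname{dist}(g,g')$ minus signs. The map $J\mapsto J^h$ permutes a set of at most $Cn\operatorname{dist}(g,g')$ couplings. Given the other couplings, the difference has mean zero, and changing one coupling changes it by at most $4\beta$. The bounded-differences inequality [12] gives
$$\mathbb P\bigl(|\Phi(g)-\Phi(g')|>u\bigr)\le2\exp\Bigl(-\frac{u^2}{C\beta^2n\operatorname{dist}(g,g')}\Bigr).\tag{6}$$

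*Interpolation from a grid.* Let $1\le\ell\le L$, and let $w$ be uniform on $\{0,\dots,\ell-1\}^d$. The *grid coordinates* in direction $i$ are the integers in $[0,L)$ congruent to $w_i$ modulo $\ell$. Lower each coordinate of a site $x$ cyclically to the nearest grid coordinate, and call the result $\bar x$. Then $v=x-\bar x\in[0,2\ell)^d$, and each value of $v$ has probability at most $\ell^{-d}$. Define
$$(Pg)_x=g_{\bar x}\prod_{i=1}^d\bigl(g_{\bar x}\,g_{\bar x+v_ie_i}\bigr).$$
The map $P$ is a homomorphism and fixes every pattern. It is the identity for $\ell=1$, and it maps into the patterns for $\ell=L$.

Join $\bar x$ to $x$ by $d$ segments, one in each direction. Slide the $i$th segment to $[\bar x,\bar x+v_ie_i]$, one coordinate at a time. Each move sweeps a rectangle with at most $4\ell^2$ plaquettes. So $g_x(Pg)_x$ is the product of the plaquette signs of $g$ over at most $4d^2\ell^2$ plaquettes, whose positions relative to $x$ depend only on $v$. Summing over $x$ and $v$,
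$$\mathbb E_w\#\{x:g_x\ne(Pg)_x\}\le C\ell^2|\partial g|.\tag{7}$$

A *grid line* or *grid plaquette* is one whose transverse coordinates are all grid coordinates. The mean number of grid plaquettes in $\partial g$ is $\ell^{2-d}|\partial g|$. We claim that these plaquettes and $w$ determine $Pg$ modulo patterns.

Since $P$ is a homomorphism, it suffices to treat the case where there are none. Two parallel grid lines that differ in one coordinate lie in a plane of grid plaquettes. So on grid lines in direction $i$, the product $g_yg_{y+e_i}$ depends only on $y_i$. Thus $g$ agrees with a pattern $s$ on the connected union of the grid lines. As $P$ uses only these sites, $Pg=Ps=s$, which proves the claim.

*Counting the approximations.* Let $g$ be as in the lemma, so that $|\partial g|\le2d^2m$. Put $\ell_j=\min(2^j,L)$. By (7) and Markov's inequality, some $w$ gives an approximation $g_j=Pg$ at scale $\ell_j$ such that $\operatorname{dist}(g,g_j)\le C\ell_j^2m$ and $\partial g$ has at most $Cm\ell_j^{2-d}$ grid plaquettes.

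Stop at the first $j_*$ for which $\ell_j=L$ or the last bound is less than one. Then $g_0=g$ and $g_{j_*}$ is a pattern. For $j\le j_*$ we have $m\ell_j^{2-d}\ge c$, and hence $\ell_j\le Cm^{1/3}$.

List the grid plaquettes of $\partial g$ along a depth-first traversal of the animal, starting from $o$. The successive displacements have total length at most $2m$. For $0<\lambda\le1$, the number of such lists with $a$ entries is at most
$$e^{2m\lambda}\Bigl(d^2\sum_{v\in\mathbb Z^d}e^{-\lambda|v|_\infty}\Bigr)^a\le e^{2m\lambda}(C\lambda^{-d})^a.$$
Take $\lambda=\ell_j^{2-d}$, sum over $a\le Cm\lambda$, and include the $\ell_j^d$ choices of $w$. Modulo patterns, the number of possible pairs $(g_{j-1},g_j)$ is at most
$$\exp\bigl(Cm\ell_j^{2-d}\log(2\ell_j)\bigr)\le\exp\bigl(Cm\ell_j^{-5/2}\bigr),$$
where the last step uses $d\ge5$.

*Chaining.* Each such pair is at distance at most $C\ell_j^2m$. Apply (6) with $u_j=At\beta\sqrt n\,m\,\ell_j^{-1/4}$, for a large constant $A$. Some pair at level $j$ has an increment larger than $u_j$ with probability at most
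$$2\exp\bigl(-cA^2t^2m\ell_j^{-5/2}\bigr)\le2\exp\bigl(-c'A^2t^2m^{1/6}\bigr).$$
There are at most $C\log(2m)$ levels, so for large $A$ these probabilities sum to at most $e^{-t^2m^{1/6}}$. Outside the exceptional events, every admissible $g$ satisfies
$$|\Phi(g)-\Phi(1)|\le\sum_ju_j\le Ct\beta\sqrt n\,m.\qquad∎$$
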